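\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rt}{\tilde{r}}

\begin{document}

\begin{center}
\large
{\bf CAUCHY-LIKE AND PELLET-LIKE TESTS OF OPTIMAL ORDER THAT ARE CONVEX IN ALL BUT THE LEADING COEFFICIENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider tests for the location of the zeros of a monic complex polynomial of degree $n$ that depend arbitrarily on its $k$ leading coefficients and are convex in the others. Gershgorin's theorem gives such a test after a similarity transformation determined by those $k$ coefficients. For fixed $k$, the least factor by which such a test overestimates the largest modulus in the worst case is $(2n/(\pi(k+1)))^{1/(k+1)}+O(1)$. For fixed $j\geq 1$ and $k\geq 2j$, the least gap that guarantees separation of the $j$ largest zeros is of exact order $n^{1/(k+1-2j)}$. Both orders are attained by expanding the polynomial in powers of an approximate root. The results extend to linear recurrences whose $k$ leading coefficients are constant while the others vary in time.
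\vskip 0.15cm
{\bf Key words :} companion matrix, Cauchy, Pellet, Gershgorin, approximate root, convex combination
\vskip 0.15cm
{\bf AMS(MOS) subject classification :} 12D10, 15A18, 30C15
\end{abstract}

\section{Introduction}

Let $p(z)=z^{n}+a_{n-1}z^{n-1}+\dots+a_{0}$ have complex coefficients, put $a_n=1$, and let $\rho(p)$ be the largest modulus of its zeros. Two classical theorems locate these zeros by means of a real inequality (see \cite[Sections 27 and 28]{Marden}).

\begin{theorem}\label{Cauchy}
{\bf (Cauchy's theorem)} If $x>0$ and $x^{n}>\sum_{i<n}|a_{i}|x^{i}$, then $\rho(p)<x$.
\end{theorem}

\begin{theorem}\label{Pellet}
{\bf (Pellet's theorem)} If $1\leq j<n$, $x>0$, and $|a_{n-j}|x^{n-j}>\sum_{i\neq n-j}|a_{i}|x^{i}$, then $p$ has exactly $j$ zeros in $|z|>x$ and none on $|z|=x$.
\end{theorem}

Both deteriorate as the degree grows. Cauchy's bound can exceed $\rho(p)$ by the factor $1/(2^{1/n}-1)\sim n/\ln 2$, and van der Sluis \cite{Sluis} showed that no bound using only the moduli of the coefficients has a better worst case. Pellet's theorem can fail to separate two consecutive moduli whose ratio, which we call the \emph{gap}, is of order $n$.

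The zeros of $p$ are the eigenvalues of the companion matrix
\[
C(p)=\begin{pmatrix}0&&&-a_{0}\\1&&&-a_{1}\\&\ddots&&\vdots\\&&1&-a_{n-1}\end{pmatrix},
\]
and Theorem~\ref{Cauchy} is Gershgorin's theorem for a diagonal scaling of this matrix. Melman \cite{Melman} squared $C(p)$ and applied a similarity transformation determined by $a_{n-1},a_{n-2},a_{n-3}$ before scaling. He obtained Cauchy-like bounds, as well as Pellet-like criteria for isolating one or two large zeros, that are markedly better than the classical ones on random polynomials.

We ask how much can be gained in this way if the transformation is chosen as well as possible. We call $a_{n-1},\dots,a_{n-k}$ the \emph{$k$ leading coefficients} of $p$. When they are fixed, the entries of $C(p),\dots,C^{k+1}(p)$ are affine functions of the other coefficients. This remains true after a similarity transformation that depends only on the leading coefficients, so an upper bound on a norm or on a Gershgorin radius is a convex condition on the others. This motivates the following definition, in which the radius is scaled to one.

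\begin{definition}
A \emph{test of depth $k$ for $j$ zeros} is a set of monic polynomials of degree $n$ with two properties: each member has exactly $j$ zeros in $|z|>1$ and none on $|z|=1$, and the members with any prescribed $k$ leading coefficients form a convex set.

For $0<\sigma<1<R$, let $\G_{j}(\sigma,R)$ be the set of monic polynomials of degree $n$ with $j$ zeros in $|z|\geq R$ and $n-j$ zeros in $|z|\leq\sigma$. We denote by $\gamma(n,j,k)$ the infimum of the ratios $R/\sigma$ for which $\G_{j}(\sigma,R)$ is contained in a test of depth $k$ for $j$ zeros.
\end{definition}

Thus $\gamma(n,0,k)$ is the best possible worst-case overestimation of $\rho(p)$, and for $j\geq1$ the number $\gamma(n,j,k)$ is the least gap that a test can be guaranteed to detect. Theorems~\ref{Cauchy} and~\ref{Pellet} have depth $0$ and $j$, respectively. The Cauchy-like bounds of \cite{Melman}, and its conditions for separating two zeros at a given radius, have depth $3$. Our main result is the following.

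\begin{theorem}\label{Main}
{\bf (a)} For $k\geq0$ and $n\geq2(k+1)$,
\[
\left|\gamma(n,0,k)-\left(\frac{2n}{\pi(k+1)}\right)^{1/(k+1)}\right|\leq1 .
\]
{\bf (b)} Fix $j\geq1$ and $k\geq0$. For all sufficiently large $n$,
\[
\begin{array}{ll}
\gamma(n,j,k)=\infty&\text{if } k<j,\\[2pt]
\gamma(n,j,k)\asymp n&\text{if } j\leq k\leq2j,\\[2pt]
\gamma(n,j,k)\asymp n^{1/(k+1-2j)}&\text{if } k\geq2j,
\end{array}
\]
where the implied constants depend only on $j$ and $k$.
\end{theorem}

Each zero to be separated therefore costs exactly two coefficients. With the three coefficients used in \cite{Melman}, the overestimation can be reduced from order $n$ to order $n^{1/4}$, and one zero can be isolated across a gap of order $n^{1/2}$, but two zeros still require a gap of order $n$.

Our upper estimates have explicit constants. They show that, for fixed $j$, $\sigma$, and $R$, a test of depth $O(\log n)$ accepts all of $\G_j(\sigma,R)$. One transformation serves all polynomials with the same leading coefficients, so we also obtain results on products of different companion matrices and on recurrences with variable coefficients (Corollaries~\ref{Norm} and~\ref{Recurrence}). Such conclusions usually require the coefficients to vary slowly, as in \cite{Desoer}. Here the leading ones must be constant, and the rate of change of the others is unrestricted.

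Higher powers of companion matrices and the associated matrix polynomials are studied in \cite{HMS,MelmanForms}, and Batra \cite{Batra} asks for bounds that pass the threshold of van der Sluis. The classical way to pass it is Graeffe's root-squaring \cite{Ostrowski}, which also enables Pellet's theorem to detect small gaps \cite{BSSY}. Root-squaring multiplies all the coefficients by one another. It lies outside our definition, our lower bounds do not apply to it, and we do not claim to improve on it for a single polynomial. Theorem~\ref{Main} can also be read as a statement about the zeros of convex combinations of polynomials. In that form the closest result we know is that of Fell \cite{Fell}, who found the bound $\cot(\pi/2n)$ for two real polynomials in the case $j=k=0$.

Section~2 introduces the transformation and proves the basic estimate. Sections~3 and~4 contain the Cauchy-like and Pellet-like results, each with its lower bound. In Section~5 we compare them with those of \cite{Melman}, and show that the matrix version of Pellet's theorem can miss a gap of order $n$ for every block size and every subordinate norm.

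\section{Preliminaries}

For a Laurent series $F=\sum F_{\nu}z^{\nu}$ and $x>0$ we put $\|F\|_{x}=\sum|F_{\nu}|x^{\nu}$. This norm is submultiplicative and dominates $|F|$ on $|z|=x$. For a power series, $[F]_{k}$ is the sum of its terms of degree at most $k$. The reverse of a monic polynomial $p$ is $p^{\#}(w)=w^{\deg p}p(1/w)$. If $s_{\nu}$ is the sum of the $\nu$th powers of the zeros of $p$, then
\[
\log p^{\#}(w)=-\sum_{\nu\geq1}\frac{s_{\nu}}{\nu}w^{\nu},
\]
so $s_{1},\dots,s_{k}$ are determined by the $k$ leading coefficients.

Let $j\geq0$ and $n>k\geq\max\{1,2j\}$. Choose an integer $m\geq(n-j)/k$, and set
\[
\kappa=k+1-2j,\qquad N=j+km,\qquad P(z)=z^{N-n}p(z).
\]
Let $v(z)=\prod_{i=1}^{j}(z-\mu_{i})$, where the $\mu_{i}$ will approximate the large zeros; $v=1$ if $j=0$. We define a polynomial $h$ and a monic polynomial $r(z)=z^{k}+\sum_{l<k}r_{l}z^{l}$ by
\begin{equation}\label{rdef}
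h(w)=-\sum_{\nu=1}^{k}\Bigl(s_{\nu}-\sum_{i=1}^{j}\mu_{i}^{\nu}\Bigr)\frac{w^{\nu}}{\nu},
\qquad r^{\#}=\bigl[e^{h/m}\bigr]_{k}.
\end{equation}
Then $P^{\#}\equiv v^{\#}(r^{\#})^{m}$ modulo $w^{k+1}$, so $P-vr^{m}$ has degree less than $N-k\leq km$. Repeated division by $r$ gives a unique expansion
\begin{equation}\label{expansion}
P=vr^{m}+b_{1}r^{m-1}+\dots+b_{m},\qquad\deg b_{i}<k.
\end{equation}
If $v$ and the $k$ leading coefficients are fixed, then $r$ is fixed and the $b_{i}$ are affine functions of the other coefficients. We put
\begin{equation}\label{fdef}
\rt(x)=x^{k}-\sum_{l<k}|r_{l}|x^{l},\qquad
f(x)=\sum_{i=1}^{m}\frac{\|b_{i}\|_{x}}{\rt(x)^{i}},\qquad
F=\sum_{i=1}^{m}\frac{b_{i}}{r^{i}} .
\end{equation}
Here $F$ is expanded in negative powers of $z$, and $f$ is defined for $x>x_{0}$, the largest nonnegative zero of $\rt$. Since $\rt(x)/x^{k}$ is nondecreasing, $f$ decreases from $\infty$ to $0$ unless all $b_{i}$ vanish.

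For $j=0$, the similarity transformation behind (\ref{expansion}) is the following. The matrix $C(P)$ represents multiplication by $z$ modulo $P$ in the monomial basis. In the basis $z^{l}r^{i}$ ($0\leq l<k$, $0\leq i<m$) it becomes
\begin{equation}\label{matrix}
S^{-1}C(P)S=\begin{pmatrix}
C(r)&&&-W_{m}\\
J&C(r)&&-W_{m-1}\\
&\ddots&\ddots&\vdots\\
&&J&C(r)-W_{1}
\end{pmatrix}.
\end{equation}
The only nonzero entry of $J$ is a $1$ in its upper right corner. The last column of $W_{i}$ contains the coefficients of $b_{i}$, and its other columns vanish. The triangular matrix $S$ depends only on $r$ and $m$.

We need three lemmas.

\begin{lemma}\label{Root}
Let $h$ be any polynomial of degree at most $k$ with $h(0)=0$, let $g=[e^{h/m}]_{k}$, and suppose that $\eta=\|h\|_{T}/m\leq1/4$ for some $T>0$. Then $\|g-1\|_{T}\leq1/3$ and $g^{m}=e^{h+E}$, where $E=O(w^{k+1})$ and $\|E\|_{T}\leq m\eta^{2}$.
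\end{lemma}

\begin{proof}
First, $\|g-1\|_{T}\leq e^{\eta}-1<1/3$. Write $ge^{-h/m}=1-y$, where $y=(e^{h/m}-g)e^{-h/m}=O(w^{k+1})$. Since $1+h/m$ has degree at most $k$,
\[
\|y\|_{T}\leq(e^{\eta}-1-\eta)e^{\eta}\leq\tfrac12\eta^{2}e^{2\eta}\leq0.83\,\eta^{2}.
\]
Hence $E=m\log(1-y)$ satisfies $\|E\|_{T}\leq m\|y\|_{T}/(1-\|y\|_{T})\leq m\eta^{2}$.
\end{proof}

\begin{lemma}\label{Division}
Let $x=2^{-1/k}$. If $\|r^{\#}-1\|_{1/x}\leq1/3$, then $\rt(1)\geq2/3$ and $f(1)\leq2\|F\|_{x}<\infty$.
\end{lemma}

\begin{proof}
The hypothesis gives $\rt(1)\geq2/3$, $\|r\|_{x}\leq\frac43x^{k}=\frac23$, and $\|1/r\|_x<\infty$. Put $F^{(i)}=\sum_{l>i}b_{l}r^{i-l}$, so that $F^{(0)}=F$ and $rF^{(i-1)}=b_{i}+F^{(i)}$. As $F^{(i)}$ contains only negative powers of $z$,
\[
\|b_{i}\|_{x}+\|F^{(i)}\|_{x}\leq\tfrac23\|F^{(i-1)}\|_{x}.
\]
Multiplying by $(3/2)^{i}$ and summing gives $\sum_i(3/2)^{i}\|b_{i}\|_{x}\leq\|F\|_{x}$. Finally, $\|b_{i}\|_{1}\leq x^{-k}\|b_{i}\|_{x}=2\|b_{i}\|_{x}$.
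\end{proof}

The third lemma is a form of Tur\'an's first main theorem on power sums \cite{Turan}.

\begin{lemma}\label{Backward}
Let $\lambda_{1},\dots,\lambda_{j},\mu_{1},\dots,\mu_{j}$ have moduli at least $R>1$, and put $d_{\nu}=\sum_i\lambda_{i}^{\nu}-\sum_i\mu_{i}^{\nu}$ and $L=(R+1)/(R-1)$. Then
\[
\sum_{\nu=1}^{k}|d_{\nu}|\leq L^{2j}\sum_{\nu=\kappa}^{k}|d_{\nu}|.
\]
\end{lemma}

\begin{proof}
Assume $j\geq1$. Let $D(w)=\sum_{l\geq0}d_{k-l}w^{l}$ and $\Pi(w)=\prod_i(1-w/\lambda_{i})(1-w/\mu_{i})$. Summing the geometric series shows that $\Pi D$ is a polynomial of degree less than $2j$. It therefore equals $[\Pi\,[D]_{2j-1}]_{2j-1}$, and
\[
\|D\|_{1}\leq\|1/\Pi\|_{1}\,\|\Pi\|_{1}\,\|[D]_{2j-1}\|_{1}\leq L^{2j}\sum_{\nu=\kappa}^{k}|d_{\nu}|.\qedhere
\]
\end{proof}

We choose the $\mu_{i}$ to be any solution of
\begin{equation}\label{mu}
|\mu_{i}|\geq R\quad(1\leq i\leq j),\qquad
\Bigl|s_{\nu}-\sum_{i=1}^{j}\mu_{i}^{\nu}\Bigr|\leq n\sigma^{\nu}\quad(1\leq\nu\leq k).
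\end{equation}
This system involves $p$ only through its $k$ leading coefficients. It is solvable when $p\in\G_{j}(\sigma,R)$, because the $j$ large zeros satisfy it. We also set
\begin{equation}\label{tau}
\tau=1\ \text{ if }m\geq4n(1+\ln k)^{2},\qquad\tau=\frac{1}{9k}\ \text{ otherwise.}
\end{equation}

\begin{proposition}\label{Key}
Let $R>1$, $L=(R+1)/(R-1)$, and
\begin{equation}\label{sigma}
0<\sigma\leq\tau\bigl(32(j+1)L^{3j}n\bigr)^{-1/\kappa}.
\end{equation}
If $p\in\G_{j}(\sigma,R)$ and the $\mu_{i}$ satisfy (\ref{mu}), then $\rt(1)>0$ and
\[
f(1)\leq\frac67\prod_{i=1}^{j}(|\mu_{i}|-1).
\]
\end{proposition}

\begin{proof}
Put $t=2^{1/k}$, $T=\tau/\sigma$, and $\delta=nT^{-\kappa}$. By (\ref{sigma}), $T>1$ and $\delta\leq1/(32(j+1)L^{3j})$. Since $t^{k+1}\leq4$ and $\kappa\leq k+1$, the ratio $y=t/T$ satisfies
\[
y^{k+1}\leq4\delta/n\leq1/16 .
\]

We first apply Lemma~\ref{Root}. By (\ref{mu}), $\|h\|_{T}\leq n\sum_{\nu\leq k}\tau^{\nu}/\nu$. If $\tau=1$, this is at most $n(1+\ln k)$. If $\tau=1/(9k)$, it is at most $n/(8k)$, while $m\geq n/(2k)$. In both cases $\eta=\|h\|_T/m$ satisfies $\eta\leq1/4$ and $m\eta^{2}\leq n/4$. Hence $\|r^{\#}-1\|_{t}\leq1/3$ and
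\[
(r^{\#})^{m}=e^{h+E},\qquad\|E\|_{t}\leq y^{k+1}\|E\|_{T}\leq\delta.
\]

Next write $p=uq$, where $u=\prod_i(z-\lambda_{i})$ contains the $j$ large zeros, and define $d_{\nu}$ as in Lemma~\ref{Backward}. The $\nu$th power sum of the zeros of $q$ has modulus at most $n\sigma^{\nu}$. With (\ref{mu}), this gives $|d_{\nu}|\leq2n\sigma^{\nu}\leq2\delta$ for $\kappa\leq\nu\leq k$. The coefficient of $w^{\nu}$ in $\log q^{\#}-h$ is $d_{\nu}/\nu$ for $\nu\leq k$, and has modulus at most $n\sigma^{\nu}/\nu$ for $\nu>k$. Lemma~\ref{Backward} and the inequality $(k+1)(1-y)\geq1-y^{k+1}$ now yield
\[
\|\log q^{\#}-h\|_{t}\leq2\sum_{\nu=1}^{k}|d_{\nu}|+\frac{ny^{k+1}}{1-y^{k+1}}\leq8jL^{2j}\delta+5\delta.
\]
Consequently $\Phi=q^{\#}/(r^{\#})^{m}$ satisfies $\|\log\Phi\|_{t}\leq8(j+1)L^{2j}\delta\leq L^{-j}/4$, and
\[
\theta:=\|1-1/\Phi\|_{t}\leq(e^{1/4}-1)L^{-j}\leq0.3\,L^{-j}.
\]

Finally, $v(z)+F(z)=P(z)/r(z)^{m}=u(z)\Phi(1/z)$, so that
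\[
\bigl(v(z)+F(z)\bigr)\bigl(1-1/\Phi(1/z)\bigr)=v(z)-u(z)+F(z).
\]
The negative powers on the right-hand side make up $F$. With $x=1/t$ we obtain $\|F\|_{x}\leq\theta(\|v\|_{x}+\|F\|_{x})$, and therefore
\[
\|F\|_{x}\leq\frac37L^{-j}\prod_{i}(|\mu_{i}|+1)\leq\frac37\prod_{i}(|\mu_{i}|-1).
\]
Lemma~\ref{Division} completes the proof.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item For $j=0$, $r$ is the approximate $m$th root of $P$ in the sense of Abhyankar and Moh \cite{AM}. If also $k=1$ and $m=n$, then (\ref{expansion}) is the familiar expansion about the centroid of the zeros.
\item The least admissible $m$ gives $N<n+k$ and suffices for the orders in Theorem~\ref{Main}. The larger $m$ in (\ref{tau}) removes the factor $9k$, which matters when $k$ grows with $n$.
\item Repeated division computes (\ref{expansion}) in $O(N^{2})$ arithmetic operations. Unlike the bounds in \cite{Melman}, ours are not claimed to have linear cost.
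\end{itemize}

\section{Cauchy-like results}

In this section $j=0$ and $v=1$, so $r$ is given explicitly by the leading coefficients.

\begin{theorem}\label{CauchyLike}
Let $p$ be monic of degree $n>k\geq1$, and let $m\geq n/k$ be an integer. Define $f$ by (\ref{rdef})--(\ref{fdef}) with $j=0$, and $\tau$ by (\ref{tau}). Let $B(p)$ be the unique solution $x>x_{0}$ of $f(x)=1$, with $B(p)=x_{0}$ if $f=0$. Then
\[
\rho(p)\leq B(p)\leq\tau^{-1}(32n)^{1/(k+1)}\rho(p).
\]
\end{theorem}

\begin{proof}
Let $x>x_{0}$ satisfy $f(x)\leq1$, and put $y=\rt(x)$. Let $\Delta$ be the diagonal matrix whose entry for the basis element $z^{l}r^{i}$ is $x^{l}y^{i}$. We compute the absolute column sums of $\Delta S^{-1}C(P)S\Delta^{-1}$ from (\ref{matrix}). For $l<k-1$ the sum is $x$. For $l=k-1$ and $i<m-1$ it is
\[
x^{1-k}\Bigl(y+\sum_{\nu<k}|r_{\nu}|x^{\nu}\Bigr)=x.
\]
For the last column it is at most
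\[
x^{1-k}\Bigl(yf(x)+\sum_{\nu<k}|r_{\nu}|x^{\nu}\Bigr)\leq x.
\]
All Gershgorin column discs thus lie in $|z|\leq x$, which proves $\rho(p)\leq B(p)$.

If $\rho(p)=0$, then $r=z^{k}$ and $B(p)=0$. Otherwise, since multiplying the zeros by a positive number multiplies $B(p)$ by that number, we may assume $\rho(p)=\tau(32n)^{-1/(k+1)}$. Proposition~\ref{Key} then gives $B(p)<1$.
\end{proof}

The matrices $S$ and $\Delta$ do not involve the remaining coefficients, which has the following consequence.

\begin{corollary}\label{Norm}
Let $n>k\geq1$ and $\sigma>0$. Let $\mathcal F$ be any family of monic polynomials of degree $n$ that share their $k$ leading coefficients and satisfy $\rho(p)\leq\sigma$. Then there is a norm on $\C^{n}$ whose subordinate norm satisfies
\[
\|C(p)\|\leq(32n)^{1/(k+1)}\sigma\qquad\text{for all }p\in\mathcal F.
\]
In particular, the joint spectral radius of these companion matrices obeys the same bound.
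\end{corollary}

\begin{proof}
Take $m$ so large that $\tau=1$, and let $x=(32n)^{1/(k+1)}\sigma$. By Proposition~\ref{Key} and scaling, $y=\rt(x)>0$ and $f(x)<1$ for every $p\in\mathcal F$. The column sums above show that multiplication by $z$ modulo $P$ has norm at most $x$ with respect to
\[
\Bigl\|\sum c_{li}z^{l}r^{i}\Bigr\|=\sum|c_{li}|x^{l}y^{i}.
\]
It leaves the span of $z^{N-n},\dots,z^{N-1}$ invariant and acts there as $C(p)$. We restrict the norm to this span.
\end{proof}

The next theorem shows that the exponent is optimal. Part (c) shows that it would not improve if the leading coefficients were replaced by any other $k$ continuous complex parameters. The comparison with a central function in (a) is a standard device in robust control \cite{HSK}, and the use of the Borsuk--Ulam theorem in (c) follows \cite{DHM}.

\begin{theorem}\label{CauchyLower}
Let $k\geq0$, $n\geq2(k+1)$, and $M=\lfloor n/(k+1)\rfloor$. Let $\mathcal D$ be the set of monic polynomials of degree $n$ with $\rho(p)\leq1$, and put
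\[
A=\left(\frac{2n}{\pi(k+1)}\right)^{1/(k+1)},\qquad A'=\left(\frac{2M}{\pi}\right)^{1/(k+1)}.
\]
{\bf (a)} Every convex combination of members of $\mathcal D$ with the same $k$ leading coefficients has all its zeros in $|z|\leq A+1$.

\noindent{\bf (b)} There are $p_{1},p_{2}\in\mathcal D$ whose $k$ leading coefficients vanish and for which $\rho\bigl((p_{1}+p_{2})/2\bigr)\geq A'$.

\noindent{\bf (c)} For every continuous map $\Lambda:\mathcal D\to\C^{k}$ there are $p_{1},p_{2}\in\mathcal D$ with $\Lambda(p_{1})=\Lambda(p_{2})$ and $\rho\bigl((p_{1}+p_{2})/2\bigr)\geq A'-1$.
\end{theorem}

\begin{proof}
{\bf (a)} The polynomials have the same $h=[\log p^{\#}]_{k}$. If $|w|=1/x$ and $x>A+1$, then
\[
|\log p^{\#}(w)-h(w)|\leq\frac{n}{(k+1)x^{k}(x-1)}<\frac{\pi}{2}.
\]
Thus $p^{\#}(w)e^{-h(w)}$ has positive real part, and convex combinations inherit this property.

{\bf (b)} Let $\varphi=\pi/(2M)$, $c=-\ii e^{\ii\varphi}$, and $x=(\sin\varphi)^{-1/(k+1)}\geq A'$. Take $p_{1}^{\#}=(1-cw^{k+1})^{M}$ and $p_{2}^{\#}=(1-\bar cw^{k+1})^{M}$. Since $1-c\sin\varphi=e^{\ii\varphi}\cos\varphi$, their values at $1/x$ are $\pm\ii\cos^{M}\varphi$. Hence $p_{1}+p_{2}$ vanishes at $x$.

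{\bf (c)} The polynomials $u$ with $\deg u\leq k+1$, $u(0)=0$, and $\max_{|w|=1}|u(w)|=1$ form the unit sphere of a real normed space of dimension $2k+2$. Define $p_{u}\in\mathcal D$ by $p_{u}^{\#}=(1+u)^{M}$. By the Borsuk--Ulam theorem, $\Lambda(p_{u})=\Lambda(p_{-u})$ for some $u$. With $\varphi$ as in (b), the sum $(1+u)^{M}+(1-u)^{M}$ vanishes at every zero of $g_{\pm}=1\pm\ii u\cot\varphi$.

At a point of the unit circle where $|u|=1$, we have $|g_{+}|^{2}+|g_{-}|^{2}=2/\sin^{2}\varphi$. One of $g_\pm$ therefore has modulus at least $2M/\pi$ there. Writing it as $\prod_{i=1}^{k+1}(1-\zeta_{i}w)$, we find $1+\max|\zeta_{i}|\geq A'$. Every nonzero $\zeta_{i}$ is a zero of $p_{u}+p_{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(a)]
For $j=0$ the set $\G_0(\sigma,R)$ does not depend on $R$, which may be taken arbitrarily close to one. Group its members by their leading coefficients. If $\sigma(A+1)<1$, the union of the convex hulls of the groups is a test, by Theorem~\ref{CauchyLower}(a). If $\sigma A'\geq1$, no test contains $\G_{0}(\sigma,R)$, by part (b). Hence $A'\leq\gamma(n,0,k)\leq A+1$. Since $A^{k+1}\leq (A')^{k+1}+1$, we have $A'\geq A-1$.
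\end{proof}

Theorems~\ref{CauchyLike} and~\ref{CauchyLower}(b) also show that, for fixed $\varepsilon>0$, the least depth with $\gamma(n,0,k)\leq1+\varepsilon$ is $(1+o(1))\ln n/\ln(1+\varepsilon)$ as $n\to\infty$.

\section{Pellet-like results}

The first part of the next theorem is a Pellet-like criterion, and the second is its converse.

\begin{theorem}\label{PelletLike}
Let $p$ be monic of degree $n>k\geq2j\geq2$, and let $m\geq(n-j)/k$ be an integer. For complex numbers $\mu_{1},\dots,\mu_{j}$, define $\rt$ and $f$ by (\ref{rdef})--(\ref{fdef}).

\noindent{\bf (a)} If $x>0$ satisfies
\begin{equation}\label{test}
\rt(x)>0,\qquad x<\min_{i}|\mu_{i}|,\qquad f(x)<\prod_{i=1}^{j}(|\mu_{i}|-x),
\end{equation}
then $p$ has exactly $j$ zeros in $|z|>x$ and none on $|z|=x$.

\noindent{\bf (b)} If $R>1$, $\sigma$ satisfies (\ref{sigma}), and $p\in\G_{j}(\sigma,R)$, then (\ref{mu}) has a solution, and (\ref{test}) holds at $x=1$ for every solution.
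\end{theorem}

\begin{proof}
{\bf (a)} On $|z|=x$ we have $|r|\geq\rt(x)$, so $|F|\leq f(x)<|v|$, that is, $|P-vr^{m}|<|vr^{m}|$. All zeros of $r$ lie inside the circle, by Theorem~\ref{Cauchy}, and all zeros of $v$ lie outside. By Rouch\'e's theorem, $P$ has $N-j$ zeros inside the circle and none on it. The nonzero zeros of $P$ and $p$ are the same.

{\bf (b)} This is Proposition~\ref{Key}.
\end{proof}

Fix one solution of (\ref{mu}) for each set of leading coefficients that admits one. Then $f(1)$ is a convex function of the other coefficients, so (\ref{test}) with $x=1$ is a test of depth $k$. For fixed $j$ and $\sigma<1<R$, condition (\ref{sigma}) with $\tau=1$ holds for a depth $k=\ln n/\ln(1/\sigma)+O(1)$. This many leading coefficients thus suffice to detect any fixed gap when $n$ is large.

The counterpart of Corollary~\ref{Norm} is that the count of the zeros remains valid for recurrences with variable coefficients.

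\begin{corollary}\label{Recurrence}
Let $n>k\geq\max\{1,2j\}$ and $R>1$, and let $\sigma$ satisfy (\ref{sigma}) with $\tau=1$. Let $p_{t}(z)=z^{n}+\sum_{i<n}a_{i}(t)z^{i}$, $t=0,1,\dots$, be any sequence in $\G_{j}(\sigma,R)$ whose members share their $k$ leading coefficients. Then the bounded solutions of
\[
y_{t+n}+a_{n-1}(t)y_{t+n-1}+\dots+a_{0}(t)y_{t}=0\qquad(t\geq0)
\]
form a space of dimension exactly $n-j$.
\end{corollary}

\begin{proof}
Take $m$ with $\tau=1$, and use the same $v$ and $r$ for all $t$. Put $Q=vr^{m}$. Let $P_{t}=z^{N-n}p_{t}$ for $t\geq0$ and $P_{t}=Q$ for $t<0$. With the shift $(Uy)_{t}=y_{t+1}$ on $\ell^{\infty}(\mathbb Z)$, define
\[
(\mathcal L_{\theta}y)_{t}=\bigl((Q+\theta(P_{t}-Q))(U)\,y\bigr)_{t},\qquad0\leq\theta\leq1.
\]
The operator $Q(U)$ is invertible because $Q$ has no zero on the unit circle. Row $t$ of $\mathcal L_{\theta}Q(U)^{-1}-I$ consists of the Laurent coefficients of $\theta(P_{t}-Q)/Q$ on that circle. Since $\|1/r\|_{1}\leq1/\rt(1)$ and $\|1/v\|_{1}\leq\prod(|\mu_{i}|-1)^{-1}$, Proposition~\ref{Key} bounds the sum of their moduli by $6/7$. Hence $\mathcal L_{\theta}$ is invertible.

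The rows with $t\geq0$ define an operator on the bounded sequences $(y_{t})_{t\geq0}$. It is onto, as one sees by extending a right-hand side by zero and solving on $\mathbb Z$. Its kernel has dimension at most $N$. It is therefore a Fredholm operator whose index is the dimension of its kernel, and this index does not depend on $\theta$. For $\theta=0$ it is the number of zeros of $Q$ in the unit disc, namely $N-j$. For $\theta=1$, the first $N-n$ entries are free and the others solve the given recurrence. The required dimension is $(N-j)-(N-n)$.
\end{proof}

It remains to show that the exponent $1/(k+1-2j)$ cannot be lowered. The obstruction is a Pad\'e approximant of exceptionally high order.

\begin{lemma}\label{Pade}
Let $k\geq2j\geq2$ and $\kappa=k+1-2j$. There are polynomials $H$, $u_{1}$, $u_{2}$ of exact degrees $\kappa$, $j$, $j$, respectively, with $H(0)=0$ and $u_{1}(0)=u_{2}(0)=1$, such that
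\[
u_{2}e^{H}-u_{1}=O(w^{k+1}).
\]
\end{lemma}

\begin{proof}
For $H=h_{1}w+\dots+h_{\kappa}w^{\kappa}$, write $e^{H}=\sum c_{\nu}w^{\nu}$ and form the matrix
\[
X(H)=(c_{a-b})_{j+1\leq a\leq k,\ 0\leq b\leq j},
\]
which has $j+\kappa-1$ rows and $j+1$ columns. We claim that its rank is at most $j$ for some $H\neq0$. This is clear if $\kappa=1$. If $\kappa\geq2$, the matrices of this size with rank at most $j$ form an irreducible variety $Y$ of codimension $\kappa-1$ \cite[Proposition 12.2]{Harris}. The graph of $X$ has dimension $\kappa$, and it meets $\C^{\kappa}\times Y$ because $X(0)=0$. In affine space, the codimension of each component of the intersection of two irreducible varieties is at most the sum of their codimensions \cite[Proposition I.7.1]{Hartshorne}. The intersection therefore has dimension at least one, which proves the claim.

A nonzero vector in the kernel of $X(H)$ gives a polynomial $u_{2}\neq0$ of degree at most $j$ such that $u_{2}e^{H}-u_{1}=O(w^{k+1})$, where $u_{1}=[u_{2}e^{H}]_{j}$. The two polynomials have the same lowest term, say of degree $l\leq j$. After division by that term, they have degree at most $j-l$ and value $1$ at the origin, and $u_{1}e^{-H}/u_{2}=1+O(w^{k+1-l})$. Taking the logarithmic derivative gives
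\[
u_{1}'u_{2}-u_{1}u_{2}'-H'u_{1}u_{2}=O(w^{k-l}).
\]
The left-hand side is a nonzero polynomial of exact degree $\deg H-1+\deg u_{1}+\deg u_{2}$. Hence
\[
k-l\leq\deg H-1+\deg u_{1}+\deg u_{2}\leq\kappa-1+2(j-l)=k-2l.
\]
It follows that $l=0$ and that all three degrees are as stated.
\end{proof}

\begin{theorem}\label{PelletLower}
Let $k\geq2j\geq2$ and $\kappa=k+1-2j$. There is a constant $K$, depending only on $j$ and $k$, such that for all sufficiently large $n$ there are monic polynomials $p_{1},p_{2}$ of degree $n$ with the same $k$ leading coefficients and with the following properties.

\noindent{\bf (a)} Each has $j$ zeros in $|z|>1$ and $n-j$ zeros in $|z|<Kn^{-1/\kappa}$.

\noindent{\bf (b)} For every $x\in[Kn^{-1/\kappa},1]$, some convex combination of $p_{1}$ and $p_{2}$ has a zero of modulus $x$.
\end{theorem}

\begin{proof}
Take $H,u_{1},u_{2}$ from Lemma~\ref{Pade}. After replacing $w$ by a large multiple of $w$, we may assume that the zeros of $u_{1}u_{2}$ lie in $|w|<1$ and that the leading term $cw^{\kappa}$ of $H$ satisfies
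\[
|c|\geq2\pi(j+1),\qquad\|H-cw^{\kappa}\|_{1}\leq|c|/4.
\]
Put $m=\lfloor(n-j)/k\rfloor$, $K=(20k|c|)^{1/\kappa}$, and $T=n^{1/\kappa}/K$. Let $n$ be so large that $T>1$ and $m\geq n/(2k)$. Then $|c|T^{\kappa}\leq m/10$. With $g=[e^{H/m}]_{k}$, define monic polynomials of degree $n$ by
\[
p_{1}^{\#}=u_{1},\qquad p_{2}^{\#}=u_{2}g^{m}.
\]
They have the same $k$ leading coefficients, since $g^{m}\equiv e^{H}$ modulo $w^{k+1}$.

For $1\leq t\leq T$ we have $\|H\|_{t}\leq\frac54|c|t^{\kappa}\leq m/8$. By Lemma~\ref{Root}, $g$ has no zero in $|w|\leq T$, which proves (a). The same lemma gives $g^{m}=e^{H+E}$ with
\[
\|E\|_{t}\leq\|H\|_{t}^{2}/m\leq|c|t^{\kappa}/4.
\]
Thus $|H+E-cw^{\kappa}|\leq|c|t^{\kappa}/2$ on $|w|=t$, and the imaginary part of $H+E$ ranges over an interval of length at least $|c|$ on this circle.

On the same circle, $u_{2}/u_{1}$ is a constant times a product of $2j$ factors $(1-\zeta/w)^{\pm1}$ with $|\zeta|<1$. It has a continuous argument whose values lie in an interval of length $2\pi j$. The quotient $p_{2}^{\#}/p_{1}^{\#}$ therefore has a continuous argument that ranges over an interval of length at least $|c|-2\pi j\geq2\pi$. It is consequently real and negative at some point of $|w|=t$, and a convex combination of $p_{1}^{\#}$ and $p_{2}^{\#}$ vanishes there. Taking $t=1/x$ proves (b).
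\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(b)]
Let $k\geq2j$. Theorem~\ref{PelletLike} with $R=2$ gives
\[
\gamma(n,j,k)\leq18k\bigl(32(j+1)27^{j}n\bigr)^{1/\kappa}.
\]
Conversely, suppose that $R/\sigma\leq n^{1/\kappa}/K$. Multiplying the zeros of the polynomials in Theorem~\ref{PelletLower} by $R$ gives two members of $\G_{j}(\sigma,R)$ with the same $k$ leading coefficients. By part (b) of that theorem with $x=1/R$, one of their convex combinations vanishes on the unit circle. No test of depth $k$ contains both, so $\gamma(n,j,k)\geq n^{1/\kappa}/K$.

Let $j\leq k\leq2j$. A test of depth $k$ also has depth $2j$, so the preceding case gives a lower bound of order $n$. For the upper bound, take $R=3j$ and $\sigma=1/(3n)$. If $p\in\G_j(\sigma,R)$ has large zeros $\lambda_i$ and small zeros $z_i$, then $p/z^{n-j}$ is a constant multiple of $G=\prod(1-z/\lambda_{i})\prod(1-z_{i}/z)$. Since $\|G-1\|_{1}\leq e^{2/3}-1<1$, Pellet's inequality holds at $x=1$, and $\gamma(n,j,k)\leq9jn$.

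Finally, let $k<j$. The polynomials $z^{n-j}(z^{j}\pm R^{j})$ belong to $\G_{j}(\sigma,R)$, share their $k$ leading coefficients, and have $z^{n-j}(z^{j}-1)$ as a convex combination. No test of depth $k$ contains both.
\end{proof}

\section{Comparisons}

We compare our results with those of \cite{Melman} on two examples that can be treated exactly. For even $n\geq4$, the Cauchy-like bounds of \cite[Theorem 3.1]{Melman} are at least $\max\{|\alpha|,|\beta|\}^{1/2}$, where $\alpha$ and $\beta$ are the eigenvalues of the lower right $2\times2$ block of $C^{2}(p)$. Their product is $a_{n-2}^{2}-a_{n-1}a_{n-3}$, which equals $n^{2}(n^{2}-1)/12$ for $p=(z-1)^{n}$. These bounds therefore exceed $n/2$, although $\rho(p)=1$. With the same three coefficients, Theorem~\ref{CauchyLike} never overestimates by more than $27(32n)^{1/4}$, or by more than $(32n)^{1/4}$ if $m$ is large.

The other idea in \cite{Melman} (see also \cite{MelmanPellet,MelmanForms}) is to rewrite $p$ as a matrix polynomial. One might expect the matrix version of Pellet's theorem to detect every gap once the blocks are large enough. We show that it does not.

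For block size $d$, that theorem counts eigenvalues in multiples of $d$. To isolate the largest zero, one multiplies $p$ by a power of $z$ that makes the number of the other zeros a multiple of $d$. Up to a power of $Z=z^{d}$, the resulting matrix polynomial is
\begin{equation}\label{blocks}
A(Z)=\sum_{\nu}A_{\nu}Z^{\nu},\qquad A_{\nu}=(\alpha_{d\nu+s-t})_{s,t=0}^{d-1},\qquad z^{1-n}p(z)=\sum_{l}\alpha_{l}z^{l}.
\end{equation}
It represents multiplication by $z^{1-n}p(z)$ in the basis $1,\dots,z^{d-1}$ over the Laurent polynomials in $Z$. Its determinant is the product of the values of $z^{1-n}p(z)$ at the $d$th roots of $Z$. The matrix version of Pellet's theorem, in the form given in \cite{BNS}, requires that $A_{0}$ be invertible and that
\begin{equation}\label{matrixPellet}
\sum_{\nu\neq0}\|A_{0}^{-1}A_{\nu}\|\,x^{\nu}<1
\end{equation}
for some $x>0$. Allowing every subordinate norm includes every similarity transformation of the blocks.

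\begin{theorem}\label{NoBlock}
Let $n\geq9$ and $p(z)=(z-1)^{n-1}(z-\lambda)$, where $\lambda=-(n-1)(1+\ii)/2$. Then there is no block size $d\geq1$, subordinate norm, and $x>0$ for which $A_{0}$ is invertible and (\ref{matrixPellet}) holds.
\end{theorem}

\begin{proof}
Put $y=1/\lambda=(\ii-1)/(n-1)$. A constant factor is immaterial, so we replace $z^{1-n}p(z)$ in (\ref{blocks}) by $(1-1/z)^{n-1}(1-yz)$. Then
\[
\det A(Z)=(1-1/Z)^{n-1}(1-y^{d}Z),
\]
$A_{\nu}=0$ for $\nu\geq2$, and $A_{1}$ has rank one.

Suppose that (\ref{matrixPellet}) holds. Then $\det A$ has no zero on $|Z|=x$ and has winding number zero there, so $1<x<|\lambda|^{d}$. Put $D=\det A_{0}$ and $Y(Z)=\sum_{\nu<0}A_{0}^{-1}A_{\nu}Z^{\nu}$. On $|Z|=x$, the matrix $(I+Y)^{-1}A_{0}^{-1}A_{1}Z$ has rank one and norm less than one. Its trace $\phi$ therefore satisfies $|\phi|<1$, and
\[
\det A=D\,\det(I+Y)\,(1+\phi).
\]
Both $\det A$ and $\det(I+Y)$ have continuous logarithms with mean zero on this circle. For the first, this follows from its factorization. The second is analytic and nonzero for $|Z|\geq x$ and equals one at infinity. Hence $1/D$ is the exponential of the mean of $\log(1+\phi)$. The image of the unit disc under $\log(1+\zeta)$ is convex, so $|1/D-1|<1$. Equivalently,
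\begin{equation}\label{half}
\operatorname{Re}D>1/2.
\end{equation}

Now $D$ is a Toeplitz--Hessenberg determinant in the coefficients of $c(w)=(1-w)^{n-1}(w-y)$. By Cramer's rule, the coefficient of $w^{d}$ in $1/c$ is $(-1)^{d}D/c(0)^{d+1}$, which gives
\[
D=\sum_{l=0}^{d}e_{l}(\ii-1)^{l},\qquad e_{l}=\frac{1}{l!}\prod_{s=0}^{l-1}\Bigl(1+\frac{s}{n-1}\Bigr).
\]
For $d=1,2,3,4$, the real part of $D$ is $0$, $0$, $2e_{3}$, and $2e_{3}-4e_{4}$, respectively. For $n\geq9$ we have $e_{3}<0.235$, $4e_{4}\geq e_{3}$, and $2^{5/2}e_{5}<0.137$. Also $\sqrt2\,e_{l+1}<0.4\,e_{l}$ for $l\geq5$, so the terms with $l\geq5$ contribute less than $0.23$ in modulus. Thus $\operatorname{Re}D<0.47$ for every $d$, contradicting (\ref{half}).
\end{proof}

The gap in this example is $(n-1)/\sqrt2$. For all sufficiently large $n$, Theorem~\ref{PelletLike} with $j=1$ and $k=3$ isolates $\lambda$ after scaling, since it requires only a gap of order $\sqrt n$.

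\end{document}
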